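# A Short Proof of Orlin's Bound for Submodular Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a real-valued submodular function on the subsets of an $n$-element set, given by an oracle that takes time EO. Orlin proved that a minimizer of $f$ and an optimal base can be found by a strongly polynomial combinatorial algorithm in $O(n^5\,\mathrm{EO}+n^6)$ time. We give a short, self-contained proof, building on the priority updates of Kamiyama. Our algorithm maintains one $n\times n$ matrix, and each update lowers the sum of its entries by exactly 1. It finds a minimizer in $O(n^4\,\mathrm{EO}+n^5)$ time, and $2n$ further runs give the coordinates of an optimal base.

## 1 Introduction

Throughout, $V$ is a set of $n\ge1$ elements and $f:2^V\to\mathbb R$ is *submodular*, meaning that

$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\quad\text{for all }X,Y\subseteq V. \tag{1}$$

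Equivalently, the marginal value $f(X+v)-f(X)$ of an element $v\notin X$ does not increase as $X$ grows. Submodular function minimization (SFM) asks for a *minimizer*, a set on which $f$ is smallest. We normalize $f(\emptyset)=0$. We charge EO for an evaluation of $f$ and one step for an arithmetic operation or comparison.

Grötschel, Lovász and Schrijver [5] solved SFM in strongly polynomial time by the ellipsoid method. Combinatorial algorithms came with the work of Schrijver [11] and of Iwata, Fleischer and Fujishige [6]. Orlin [10, Theorem 4] reached $O(n^5\,\mathrm{EO}+n^6)$ time for a minimizer together with an optimal base. His algorithm maintains a convex combination of extreme bases, moves it by solving M-matrix systems, and periodically prunes it. Iwata and Orlin [7] gave a simpler method at the cost of a factor $\log n$. Cutting plane methods are faster but need much more machinery: see [9], [1], and the randomized $\tilde O(n^2\,\mathrm{EO}+n^3)$ algorithm of Ene and Nguyen [3].

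The closest earlier work is that of Kamiyama [8], which is the simplest previous route we know to a minimizer in $O(n^5\,\mathrm{EO}+n^6)$ time. Following [6], he collects implications of the form "every minimizer containing $z$ contains $u$." To find one, he repeatedly sorts by a priority vector and updates the priorities by the resulting greedy vector. We use this update and his quadratic invariant. Lemma 3(c) and the computation in Lemma 4 below are adapted from his Lemmas 3.11 and 3.12, and are proved here in full. We simplify the rest in three ways.

1. **One loop.** In [8], an inner routine starts afresh for each implication. We normalize the greedy vectors, so that the invariant does not involve the scale of $f$ and survives every new implication. Nothing is reset, and the iteration bound comes from adding up the entries of a matrix.
2. **One kind of deduction.** In [8], a second argument shows that an element lies in no minimizer if the inner routine runs too long, and the graph has auxiliary vertices. We need neither. Instead we lower the value of $f$ at the single set $V$.
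3. **Ordinary sorting.** In [8], the strongly connected components are kept in a linear extension by a bubble sort that also exchanges priorities, and both arguments must be carried through these exchanges. We sort the elements themselves, without constraints, using a function defined on all subsets.

The first change also saves a factor of $n$: we find a minimizer in $O(n^4\,\mathrm{EO}+n^5)$ time. We know of no earlier combinatorial algorithm with this bound. The saving pays for an optimal base, which Orlin's theorem requires and [8] does not compute. We return the base as a vector; unlike Orlin's algorithm, ours does not also hold a decomposition of it into extreme bases.

The devices behind these changes have precedents. Lowering $f(V)$ is a form of the sliding technique of Dadush, Végh and Zambelli [1], and our choice of the new value parallels the calibration step of [3]. Avoiding restarts is a main theme of [3], in the cutting plane setting. The function on all subsets is a variant of Schrijver's extension from a ring family [11].

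## 2 The Base Polyhedron

For $x\in\mathbb R^V$, write $x(X)=\sum_{v\in X}x(v)$ and $x^-(v)=\min\{0,x(v)\}$. Call $x$ *feasible* if $x(X)\le f(X)$ for all $X\subseteq V$, and call $X$ *tight* if equality holds. A *base* is a feasible vector for which $V$ is tight. Every base $x$ and every set $X$ satisfy

$$x^-(V)\le x(X)\le f(X). \tag{2}$$

A base is *optimal* if it maximizes $x^-(V)$. Edmonds [2] showed that this maximum equals $\min f$. The classical tight-set proof of his theorem (see [4]) gives the following reduction.

**Lemma 1.** Given $\min f$, an optimal base can be found by minimizing $2n$ submodular functions on $n-1$ elements, each of which can be evaluated in $\mathrm{EO}+O(n)$ time.

*Proof.* Start with $x(v)=\min f\le0$ for all $v$, which is feasible. For the current $x$, let
$$e(v)=\min\{f(X+v)-x(X+v):X\subseteq V-v\}.$$
Make two passes through $V$. In the first, replace $x(v)$ by $\min\{0,x(v)+e(v)\}$. In the second, replace $x(v)$ by $x(v)+e(v)$.

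The vector $x$ only increases and remains feasible, so its coordinates on a tight set never change again. An increase by the full amount $e(v)$ puts $v$ in a tight set. Unions of tight sets are tight, because $f-x$ is nonnegative and submodular.

Let $Z$ be the union of the tight sets after the first pass. At that time $x\le0$ on $Z$ and $x=0$ elsewhere. After the second pass $V$ is tight, and $x^-(V)=x(Z)=f(Z)$. By (2), $x$ is an optimal base. ♦

It remains to find a minimizer quickly. In doing so we will not use the normalization $f(\emptyset)=0$.

## 3 Closed Sets and an Optimality Condition

The algorithm keeps a number $w_z(u)$, called a *credit*, for each pair $z,u\in V$. The credits define a directed graph on $V$:

$$(z,u)\text{ is an arc if and only if }w_z(u)<1.$$

A set is *closed* if no arc leaves it. Unions and intersections of closed sets are closed. Let $R(v)$ be the set of elements reachable from $v$, including $v$. Let $Q(v)$ consist of the elements of $R(v)$ from which $v$ cannot be reached. We derive four objects from these sets.

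- $S$ is a set with the least value of $f$ among $V$ and the sets $Q(v)$, $v\in V$.
- $g$ agrees with $f$, except that $g(V)=f(S)$.
- $z$ is an element maximizing $g(R(z))$.
- $\Delta=g(R(z))-g(V)$.

We have $\min f\le g\le f$. The function $g$ is submodular: inequality (1) is an identity if $X$ or $Y$ equals $V$, and otherwise the lowered value can occur only on its right side. Since $g(Q(v))=f(Q(v))\ge g(V)$, we also have

$$g(R(v))-g(Q(v))\le\Delta\quad\text{for all }v\in V. \tag{3}$$

**Lemma 2.** If $C\subseteq D$ are closed, then $g(D)-g(C)\le\max\{\Delta,0\}\cdot|D\setminus C|$. In particular, if $\Delta\le0$ and some minimizer of $f$ is closed, then $S$ is a minimizer of $f$.

*Proof.* We use induction on $|D\setminus C|$, the case $C=D$ being trivial. Choose $v\in D\setminus C$ with $|R(v)|$ smallest. No element of $C$ can reach $v$. Every $u\in Q(v)$ lies in $D$ and has $R(u)\subsetneq R(v)$, and so lies in $C$. Hence $C\cap R(v)=Q(v)$. Submodularity and (3) give
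$$g(C\cup R(v))-g(C)\le\Delta .$$
Now apply the induction hypothesis to $C\cup R(v)\subseteq D$.

If $\Delta\le0$ and $T$ is a closed minimizer, we obtain $f(S)=g(V)\le g(T)\le f(T)$. ♦

## 4 Credits and Greedy Vectors

In this section we assume $\Delta>0$, so that $R(z)\ne V$. For $X\subseteq V$, let $X^\circ=\{v:R(v)\subseteq X\}$ be the largest closed subset of $X$, and put

$$F(X)=g(X^\circ)/\Delta+|X\setminus X^\circ|.$$

List $V\setminus R(z)$ as $v_1,\dots,v_m$ with $w_z(v_1)\le\dots\le w_z(v_m)$, breaking ties arbitrarily. Let $X_i=R(z)\cup\{v_1,\dots,v_i\}$ for $0\le i\le m$. The *greedy vector* $y$ on $V\setminus R(z)$ is defined by

$$y(v_i)=F(X_i)-F(X_{i-1}). \tag{4}$$

**Lemma 3.** The greedy vector has the following properties.

(a) Its entries sum to $-1$.

(b) $-n<y(v_i)\le1$ for all $i$.

(c) If $T$ is a closed minimizer of $f$ containing $z$, then $y(X_j\setminus T)\ge0$ for all $j$.

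*Proof.* (a) The sets $V$ and $R(z)$ are closed, so the sum is $(g(V)-g(R(z)))/\Delta=-1$.

(b) Write $F(X)=h(X^\circ)+|X|$, where $h(C)=g(C)/\Delta-|C|$. By Lemma 2, $h$ is nonincreasing on closed sets. Hence $y(v_i)\le1$ for all $i$, and then (a) gives $y(v_i)\ge-m>-n$.

(c) The function $F$ is submodular, because
$$h(X^\circ)+h(Y^\circ)\ge h(X^\circ\cup Y^\circ)+h(X^\circ\cap Y^\circ)\ge h((X\cup Y)^\circ)+h((X\cap Y)^\circ).$$
The second inequality uses $X^\circ\cup Y^\circ\subseteq(X\cup Y)^\circ$ and $X^\circ\cap Y^\circ=(X\cap Y)^\circ$. Also, $T$ minimizes $F$, since $F(X)\ge f(T)/\Delta\ge g(T)/\Delta=F(T)$ for every $X$.

The difference $F(T\cup X_i)-F(T\cup X_{i-1})$ is zero if $v_i\in T$. Otherwise it is at most $y(v_i)$, by submodularity. Summing over $i\le j$ and using $X_0=R(z)\subseteq T$, we get
$$y(X_j\setminus T)\ge F(T\cup X_j)-F(T)\ge0.\qquad ♦$$

## 5 The Minimization Algorithm

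**Algorithm Credit**

**begin**
&emsp;set all $n^2$ credits equal to $n$;
&emsp;**loop**
&emsp;&emsp;determine $S$, $g$, $z$ and $\Delta$ as in Section 3;
&emsp;&emsp;**if** $\Delta\le0$ **then return** $S$;
&emsp;&emsp;compute the greedy vector $y$ by (4);
&emsp;&emsp;$w_z(u):=w_z(u)+y(u)$ for all $u\in V\setminus R(z)$;
&emsp;**end loop**
**end**

Only credits $w_z(u)$ with $u\notin R(z)$ are updated, and these are at least 1 before the update. Thus a credit that falls below 1 never changes again, and arcs never disappear.

## 6 Proof of Correctness and Time Bound

**Theorem 1.** For every submodular function $f:2^V\to\mathbb R$, Algorithm Credit returns a minimizer in $O(n^4\,\mathrm{EO}+n^5)$ time. Combined with Lemma 1, it yields a minimizer and an optimal base in $O(n^5\,\mathrm{EO}+n^6)$ time. Both computations are strongly polynomial.

We need one lemma for correctness and one for termination.

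**Lemma 4.** Let $T$ be a minimizer of $f$. Throughout the algorithm,

$$w_t(A)\ge|A|^2\quad\text{for all }t\in T\text{ and }A\subseteq V\setminus T. \tag{5}$$

In particular, $T$ is always closed.

*Proof.* The case $|A|=1$ of (5) says that $T$ is closed. Initially (5) holds, since $n|A|\ge|A|^2$.

Suppose that (5) holds before an update. Only $w_z$ changes, so we need only consider $t=z\in T$ and a nonempty set $A\subseteq V\setminus T$. As $T$ is closed, $A\subseteq\{v_1,\dots,v_m\}$. Let $v_j$ be the last element of $A$ in this list, and put
$$P=X_j\setminus T\supseteq A,\qquad k=|A|,\qquad r=|P\setminus A|.$$
Because the list is sorted, $w_z(P)\le w_z(A)+r\,w_z(v_j)$. Using this and then (5), we find
$$(r+1)\,w_z(A)\ \ge\ w_z(P)+r\,w_z(A-v_j)\ \ge\ (k+r)^2+r(k-1)^2\ =\ (r+1)(k^2+r).$$
So $w_z(A)\ge k^2+r$. By Lemma 3(b) and (c), $y(A)=y(P)-y(P\setminus A)\ge-r$. Therefore $w_z(A)+y(A)\ge k^2$, and (5) holds after the update. ♦

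**Lemma 5.** The algorithm makes fewer than $2n^3$ updates.

*Proof.* The credits initially sum to $n^3$, and each update lowers the sum by 1, by Lemma 3(a). A credit is changed only when it is at least 1, so by Lemma 3(b) every credit stays above $-n$. Hence the sum stays above $-n^3$. ♦

*Proof of Theorem 1.* The algorithm stops by Lemma 5. It returns a minimizer by Lemmas 4 and 2.

We recompute the sets $R(v)$ and $Q(v)$ only when a new arc appears. This happens at most $n^2$ times and takes $O(n^3)$ steps each time, by graph search. Given these sets, an iteration takes $O(n)$ evaluations of $f$ and $O(n^2)$ other steps. In particular, all the sets $X_i^\circ$ are obtained by computing, for each $v$, the least $i$ with $R(v)\subseteq X_i$. By Lemma 5, the total time is $O(n^4\,\mathrm{EO}+n^5)$.

The $2n$ minimizations of Lemma 1 then take
$$2n\cdot O\big(n^4(\mathrm{EO}+n)+n^5\big)=O(n^5\,\mathrm{EO}+n^6)$$
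time.

Finally, suppose that the values of $f$ are rational. Each credit is $n$ plus fewer than $2n^3$ terms. Each term is an integer of absolute value at most $n$ plus a ratio of two differences of values of $f$. In Lemma 1, each step replaces $x(v)$ by $0$ or by a number $f(X+v)-x(X)$ with $v\notin X$. So each $x(v)$ is an integer combination of at most $2n+1$ values of $f$, with coefficients of absolute value at most $n^{2n}$. All numbers therefore have size polynomial in $n$ and the largest size of a value of $f$. ♦

**Remark.** The algorithm of [8] uses only additions, subtractions and comparisons. Ours can be made to do the same within the bounds of Theorem 1. Round each entry of $y$ up to a multiple of $1/(2n)$. Parts (b) and (c) of Lemma 3 remain true, and the entries now sum to at most $-1/2$. Lemma 4 is unaffected, and Lemma 5 holds with $4n^3$ in place of $2n^3$. Store the credits as the integers $2n\,w_z(u)$. To do the rounding, form the numbers $2n\Delta\,y(v_i)$ by additions and subtractions, sort them, and merge them with the list of multiples $\ell\Delta$ for $-2n^2\le\ell\le2n$. This takes $O(n^2)$ steps per iteration.

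## References

1. Dadush, D., Végh, L.A., Zambelli, G.: Geometric Rescaling Algorithms for Submodular Function Minimization. Proceedings of SODA (2018). arXiv:1707.05065.
2. Edmonds, J.: Submodular Functions, Matroids, and Certain Polyhedra. In *Combinatorial Structures and their Applications*, Gordon and Breach (1970) 69–87.
3. Ene, A., Nguyen, H.L.: A Faster Strongly Polynomial Time Algorithm for Submodular Function Minimization. arXiv:2610.25403.
4. Fujishige, S.: *Submodular Functions and Optimization*. Second Edition. Elsevier (2005).
5. Grötschel, M., Lovász, L., Schrijver, A.: *Geometric Algorithms and Combinatorial Optimization*. Springer (1988).
6. Iwata, S., Fleischer, L., Fujishige, S.: A Combinatorial Strongly Polynomial Algorithm for Minimizing Submodular Functions. *J. ACM* 48 (2001) 761–777.
7. Iwata, S., Orlin, J.B.: A Simple Combinatorial Algorithm for Submodular Function Minimization. Proceedings of SODA (2009) 1230–1237.
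8. Kamiyama, N.: A Fully Combinatorial Submodular Function Minimization Algorithm with Priority Updates. arXiv:2612.42215.
9. Lee, Y.T., Sidford, A., Wong, S.C.: A Faster Cutting Plane Method and its Implications for Combinatorial and Convex Optimization. Proceedings of FOCS (2015). arXiv:1508.04874.
10. Orlin, J.B.: A Faster Strongly Polynomial Time Algorithm for Submodular Function Minimization. Proceedings of IPCO, LNCS 4513 (2007) 240–251.
11. Schrijver, A.: A Combinatorial Algorithm Minimizing Submodular Functions in Strongly Polynomial Time. *J. Combin. Theory Ser. B* 80 (2000) 346–355.
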